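# Byzantine-Resilient Distributed Computation with Noisy Honest Workers: The Tradeoff Between Replication and Local Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A central node assigns each of $p$ sub-tasks to $\rho$ workers, at most $s$ workers are Byzantine, and the node may compute $c$ sub-tasks itself. Existing schemes for this problem need honest workers who are never wrong. We let each honest response be faulty independently with probability $\eta<1/2$, after the Byzantine workers have been chosen. All results must be recovered with vanishing error probability as $\rho$ and $s$ grow proportionally and $p$ grows subexponentially in $\rho$. We show that every allocation succeeds when $\rho/s$ exceeds $1+[(1-2\eta)\sum_{j=0}^{c}(1-\eta)^j]^{-1}$, and that this bound is sharp for cyclic allocations. Below its limit $(1-\eta)/(1-2\eta)$, every allocation needs almost $p$ local computations. Above the limit, apart from countably many boundary ratios, we determine the optimal $c$ of every allocation within a factor of two and, for $\eta>0$, within an additive constant depending only on $\eta$. When results lie in a fixed finite set and honest workers respond through a known channel, the threshold is given by a Rényi divergence of order infinity. An optimal-stopping recursion then gives the exact cost of solving the sub-tasks of a cyclic allocation one at a time.

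## I. Introduction

Large computations are routinely divided among machines that their owner cannot fully trust. If $s$ of these workers may be malicious, voting requires $2s+1$ copies of each sub-task [2]. Hofmeister et al. [3] showed for gradient coding that $s+u$ copies suffice when the central node can perform $\lfloor s/u\rfloor$ *local computations*. General data assignments were treated in [4], [5]. Rajesh, Karamchandani and Prabhakaran [1] posed the problem for arbitrary sub-tasks, all of whose results are wanted. They bounded the number of local computations from below by the size of an all-ones sub-matrix of the allocation, and matched this bound for cyclic allocations.

All of these schemes treat one wrong response as proof of malice. This fails when ordinary workers occasionally err, for example through a hardware fault or a randomized subroutine. Expelling those who err then depletes the honest workers, and the adversary can disguise its lies as accidents. Our goal is to characterize the tradeoff between replication and local computation in this situation.

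Let honest responses be faulty independently with probability $\eta<1/2$. We require vanishing error probability as $\rho,s,p\to\infty$, with $\rho/s$ convergent and $\log p=o(\rho)$. Our main result is that the critical value of $\rho/s$ for $c$ local computations is

$$r_c=1+\frac{1}{(1-2\eta)\sum_{j=0}^{c}(1-\eta)^j}.\tag{1}$$

Above $r_c$, a one-pass protocol succeeds on every allocation. Below $r_c$, no protocol succeeds on a cyclic allocation (Theorem 1). The values $r_c$ decrease to $r_\infty=(1-\eta)/(1-2\eta)=r_0/2$. Thus a bounded number of local computations can nearly halve the replication at every noise level. Below $r_\infty$, the workers save almost no work on any allocation (Proposition 1).

For ratios above $r_\infty$ that are not boundary values, we also find the noisy counterpart of the sub-matrix of [1]. It determines the cost of every allocation within a factor of two, and within an additive constant for fixed $\eta>0$ (Theorem 2). This identifies near-optimal allocations when $\rho$ is a constant fraction of the number of workers (Theorem 3). Theorem 4 treats arbitrary known channels with finitely many inputs.

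The closest work on noisy workers is in crowdsourcing with trusted labels. Steinhardt et al. [6] approximately select the best items despite an adversarial majority, and Awasthi et al. [7] study PAC learning with some perfect labelers. Zeng and Shen [8] allow the good labelers to err, and discard those who contradict a trusted label even though good ones are lost. That idea is the starting point of Protocol 1. These papers address learning or approximate selection with randomly assigned workers. To our knowledge, the tradeoff (1), its dependence on a fixed allocation, and the exact counts in Theorem 4 are new.

Our attacks combine the symmetrization of [1], [3] with the indistinguishable mixtures of robust hypothesis testing [9], [10]. Checking a plurality vector on a minimal specifying set comes from query learning [11]. The configurations in Lemmas 3 and 4 are those behind the star number and the eluder dimension [12].

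Section II gives the model and Section III the converse. Section IV presents and analyzes the protocols, and Section V turns to general channels.

## II. Problem Setting

Sub-tasks $T_1,\dots,T_p$ have results $x=(x_1,\dots,x_p)$ in a finite set $\mathcal X\supseteq\{0,1\}$. An allocation matrix $\mathbf A\in\{0,1\}^{p\times n}$ gives $T_i$ to a set $\mathcal N_i$ of exactly $\rho$ of the $n$ workers. Worker $w$ holds the set $\mathcal D_w$ of sub-tasks. The allocation is *balanced* if all the sets $\mathcal D_w$ have equal size.

The adversary first chooses $x$ and at most $s$ malicious workers. Each response of an honest worker is then *faulty* with probability $\eta\in[0,1/2)$, independently of the others. A non-faulty response $y_{iw}$ equals $x_i$. The adversary sees everything and chooses all faulty and malicious responses. It may choose correct values, so the model includes unequal error rates bounded by $\eta$.

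The central node receives all responses and may adaptively learn true results by local computation. It may randomize, and it must output $x$. The figures of merit are:

- **Replication factor:** the number $\rho$ of workers per sub-task.
- **Local computations:** the budget $c$. A run that would exceed it counts as an error.
- **Error probability:** the worst case, over adversaries, of the probability of not outputting $x$.

We do not try to reduce communication. We consider sequences of instances with $\eta$ fixed and

$$\rho\to\infty,\qquad s/\rho\to\beta\in(0,1),\qquad p\to\infty,\qquad \log p=o(\rho).$$

Put $\alpha=1-\beta$, the limit of $u/\rho$ where $u=\rho-s$. A protocol is *reliable* if its error probability tends to zero. We write $c^*$ for the least constant budget of a reliable protocol. A protocol is *sequential* if it announces the result of $T_i$ before seeing the responses to $T_{i+1}$. This is required when later sub-tasks use earlier results.

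Let $\mu_k$ be the limit of the largest number of workers common to $k$ sub-tasks, divided by $\rho$. We pass to a subsequence if necessary so that these limits exist. An allocation is *clustered* if $\mu_k=1$ for all $k$. The cyclic allocations of [1], with $p\ge n$, are clustered because $k$ consecutive sub-tasks share at least $\rho-k+1$ workers. So are fractional repetition allocations whose blocks contain a growing number of sub-tasks.

Throughout, we use

$$\theta=1-\eta,\qquad \gamma=\eta/\theta,\qquad \tau=1-\gamma=2-1/\theta,\qquad S_k=\theta^k+\sum_{j=1}^k\theta^j .$$

Thus $S_0=1$ and $r_\infty=1/\tau$. Direct calculation gives

$$S_k=\theta(1+S_{k-1})=S_{k-1}+\tau\theta^k,\qquad \gamma S_k+\tau\theta^k=1.\tag{2}$$

In particular $r_c=S_{c+1}/(S_{c+1}-1)$, so $1/\beta>r_c$ exactly when $\alpha S_{c+1}>1$.

## III. Local Computation Lower Bound

For $\beta<\tau$, define

$$m_k=\frac{(\tau-\beta)S_{k-1}}{\tau\theta^{k-1}}\qquad(k\ge1).\tag{3}$$

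This sequence increases to infinity, and (2) gives

$$\alpha S_k=1-\tau\theta^k(1-m_{k+1}).\tag{4}$$

Let

$$K=\max\{k\ge0:\alpha S_k<1\},\qquad k^*=\max\{k\ge1:\mu_k>m_k\}.$$

The number $k^*$ measures the largest all-ones sub-matrix of $\mathbf A$ of shape $k\times m_k\rho$. By (4), $k^*\le K+1$. We call $\beta$ *generic* if $m_k\notin\{1,\mu_k\}$ for every $k$. This excludes countably many values.

**Proposition 1.** *The following hold for every allocation.*

*(a) If $\beta>\tau$, every reliable protocol has $c\ge(1-o(1))p$.*

*(b) If $\beta<\tau$, $\mu_k>m_k$ and $\alpha S_k<1$, every protocol with $c<k$ has error probability at least $1/(k+1)-o(1)$. Hence $c^*\ge\min\{k^*,K\}$.*

In (a), the malicious workers can imitate an attack-free response table while any one result is changed. In (b), they supplement this imitation with a symmetrization on the sub-matrix. Both attacks, detailed in Appendix A, use the following observation.

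**Lemma 1.** *Fix $x$, and let $Q_w$ be the law of the responses of worker $w$ when it is honest. Suppose that laws $P_w$ and numbers $h_w\in[0,1]$ satisfy $P_w\ge h_wQ_w$ and $\sum_w(1-h_w)\le\beta_0\rho$, where $\beta_0<\beta$ is fixed. Then the adversary can produce a table whose law is within $o(1)$ of $\prod_wP_w$ in total variation.*

*Proof.* Corrupt each $w$ independently with probability $1-h_w$, and let it respond according to $(P_w-h_wQ_w)/(1-h_w)$. By the Chernoff bound, more than $s$ workers are selected with probability $o(1)$. In that event, corrupt nobody. ∎

**Remark 1.** At $\eta=0$ we have $m_k=k\alpha$, and $K=\lfloor\beta/\alpha\rfloor$ for generic $\beta$. Part (b) is then the asymptotic form of the $k\times uk$ sub-matrix bound of [1]. For $\eta>0$, the required width of the sub-matrix grows exponentially in $k$.

## IV. Full Communication

The protocols use a value of $\beta$ slightly larger than the true limit of $s/\rho$. It is chosen close enough to preserve the strict inequalities in use. We keep the notation $\beta,\alpha,m_k$ for the adjusted quantities.

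### A. Full Communication Protocols

For a vector $\phi$ of non-negative scores, one per worker, put

$$V(\phi)=1+\frac1\rho\sum_w(\phi_w-1).$$

Given weights $\omega$, a sub-task $T_i$ and a value $b$, define two score vectors by

$$\begin{aligned}
&\omega^{i,b}_w=\phi^{i,b}_w=\omega_w\,\mathbb 1\{y_{iw}=b\}/\theta &&\text{if } w\in\mathcal N_i,\\
&\omega^{i,b}_w=\omega_w,\qquad \phi^{i,b}_w=\gamma\omega_w+\tau &&\text{if } w\notin\mathcal N_i .
\end{aligned}\tag{5}$$

The factor $1/\theta$ compensates for the honest workers who lose their weight by accident.

**Protocol 1 (Sequential Protocol).** Start with all weights $\omega_w=1$. For $i=1,\dots,p$:

1. Call a value $b$ reported for $T_i$ *credible* if $V(\omega^{i,b})\ge\alpha$ and $V(\phi^{i,b})\ge\alpha$.
2. If exactly one value is credible, announce it.
3. Otherwise, compute and announce $x_i$, and replace $\omega$ by $\omega^{i,x_i}$.

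**Theorem 1.** *If $1/\beta>r_c$, Protocol 1 is reliable with $c$ local computations on every allocation. If $1/\beta<r_c$, no protocol with $c$ local computations is reliable on a clustered allocation.*

When sub-tasks share fewer workers, it pays to inspect the whole table first. The second protocol uses the tests defined in Section IV-B.

**Protocol 2 (List Protocol).**

1. Let $\mathcal L$ consist of the vectors in $\mathcal X^p$ that pass every test on at most $k^*+1$ sub-tasks. Let $z_i$ be a most frequent response to $T_i$.
2. Choose an inclusion-minimal set $J$ of sub-tasks such that every vector in $\mathcal L\setminus\{z\}$ differs from $z$ somewhere on $J$. Compute the sub-tasks in $J$.
3. If all these results agree with $z$, output $z$.
4. Otherwise, keep the members of $\mathcal L$ consistent with the results computed so far. While two of them disagree on a sub-task, compute it and update the list. Output the survivor.

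**Theorem 2.** *For every allocation and generic $\beta<\tau$,*

$$\min\{k^*,K\}\ \le\ c^*\ \le\ \min\left\{K,\ \ 2k^*-1,\ \ k^*+\frac{\ln2}{\ln(1/\theta)}\right\},\tag{6}$$

*where the last entry is omitted if $\eta=0$.*

The bounds coincide if $k^*\ge K$ or $k^*=1$. We do not determine $c^*$ exactly in all the remaining cases.

### B. Score-Based Tests

Fix a set $J$ of sub-tasks, and call $t=J\cap\mathcal D_w$ the *type* of worker $w$. A *test on $J$* specifies, for each $t\subseteq J$, a non-decreasing function $\{0,1\}^t\to[0,\infty)$ that has mean one on independent Bernoulli($\theta$) inputs. To test a candidate $x'$, give each worker the score obtained by applying its type's function to the agreement indicators $(\mathbb 1\{y_{iw}=x'_i\})_{i\in t}$. The candidate *passes* if the resulting vector $\phi$ has $V(\phi)\ge\alpha$.

**Lemma 2.** *For every fixed $r$, with probability $1-o(1)$, the true vector passes all tests on at most $r$ sub-tasks.*

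The next two lemmas are deterministic. Each shows that a certain pattern of ambiguity forces a large all-ones sub-matrix. In both, $\beta<\tau$, the sub-tasks are relabeled $1,\dots,k$, and $C=\mathcal N_1\cap\dots\cap\mathcal N_k$. All the candidates $x^j$ are assumed to pass every test on at most $k$ sub-tasks.

**Lemma 3.** *Suppose that, among the coordinates $1,\dots,k$, each $x^j$ with $1\le j\le k$ differs from a vector $z$ exactly at coordinate $j$. Then $|C|\ge m_k\rho$.*

**Lemma 4.** *Let $k\ge2$, and suppose that at most $\rho/2$ workers report $x^0_1$ on $T_1$. For $2\le j\le k$, suppose that $x^j$ agrees with $x^0$ on coordinates $1,\dots,j-1$ and differs from it at $j$. Then $|C|\ge m_k\rho$ and $\theta^{k-1}>1/2$.*

The three proofs are in Appendices B–D.

### C. Proofs of Theorems 1 and 2

The main inequality is that, for any non-negative weights $\omega$ and values $a\ne b$,

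$$V(\omega)\ \ge\ \theta\left[V(\omega^{i,a})+V(\phi^{i,b})\right].\tag{7}$$

To prove it, consider $(\omega_w^{i,a}-1)+(\phi_w^{i,b}-1)$. For $w\notin\mathcal N_i$ this equals $(\omega_w-1)/\theta$, since $1+\gamma=1/\theta$. A worker in $\mathcal N_i$ cannot report both values, so for such a worker it is at most $(\omega_w-1)/\theta-\tau$. Summing over workers bounds the bracket in (7) by $2+(V(\omega)-1)/\theta-\tau=V(\omega)/\theta$.

*Proof of Theorem 1.* Suppose $\alpha S_{c+1}>1$, and assume the event of Lemma 2 with $r=c+1$. The one-sub-task test $\mathbb 1\{y_{iw}=x_i\}/\theta$ shows that every true result is reported by some worker. After $j\le c$ local computations, $\omega^{i,x_i}$ and $\phi^{i,x_i}$ are the scores of $x$ in tests on $j+1$ sub-tasks. The true value is therefore credible, and step 2 never errs.

Whenever step 3 is reached, a false value is credible as well. Let $V_j$ be the value of $V(\omega)$ after $j$ local computations. Then $V_0=1$, and (7) gives $V_{j-1}\ge\theta(V_j+\alpha)$. If a $(c+1)$st local computation were needed, we would also have $V_{c+1}\ge\alpha$. This gives $1\ge\alpha S_{c+1}$, a contradiction.

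Conversely, suppose $\alpha S_{c+1}<1$. The adversary may use fewer workers and $\gamma S_{c+1}<1$, so we may also assume $\beta<\tau$. By (4), $m_{c+1}<m_{c+2}<1$. On a clustered allocation, Proposition 1(b) now applies with $k=c+1$. ∎

*Proof of Theorem 2.* The lower bound is Proposition 1, and $c^*\le K$ follows from Theorem 1. For the other bounds, run Protocol 2 on the event that $x\in\mathcal L$. Its output is then correct. For large $\rho$, no $k^*+1$ sub-tasks have $m_{k^*+1}\rho$ common workers.

By minimality of $J$, each $j\in J$ has a member of $\mathcal L$ that differs from $z$, within $J$, only at $j$. If $|J|>k^*$, Lemma 3 applied to $k^*+1$ of these sub-tasks gives a contradiction. Hence $|J|\le k^*$.

If step 4 is reached, some computed result differs from the most frequent response, so at most $\rho/2$ workers reported it. At each later local computation, some surviving candidate agrees with all earlier computed results and differs from the new one. This sub-task, followed by any initial segment of those computed in step 4, therefore has the form in Lemma 4 with $x^0=x$. If step 4 makes $d$ local computations, the lemma gives $d+1\le k^*$ and $\theta^d>1/2$. Adding $|J|$ proves (6). ∎

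### D. Computation Performance

The table lists the critical ratio $r_c$. A few local computations yield most of the possible saving.

| $\eta$ | $c=0$ | $c=1$ | $c=2$ | $c=5$ | $c\to\infty$ |
|---|---|---|---|---|---|
| 0 | 2.000 | 1.500 | 1.333 | 1.167 | 1.000 |
| 0.05 | 2.111 | 1.570 | 1.390 | 1.210 | 1.056 |
| 0.2 | 2.667 | 1.926 | 1.683 | 1.452 | 1.333 |

Theorem 2 also lets us optimize the allocation.

**Theorem 3.** *Let $\rho/n\to\sigma\in(0,1]$ and let $n$ divide $p$. Let $\beta<\tau$ be generic for the sequence $\mu_k=\sigma^{k-1}$, and put $k_\sigma=\max\{k:\sigma^{k-1}>m_k\}$. Every allocation has $c^*\ge\min\{k_\sigma,K\}$. Some balanced allocation satisfies the upper bound in (6) with $k_\sigma$ in place of $k^*$. For $\eta>0$, the best allocation therefore has*

$$c^*=\frac{\ln\frac1{\tau-\beta}}{\ln\frac1\sigma+\ln\frac1{1-\eta}}+O_\eta(1),$$

*where the error term is uniform in $\beta$ and $\sigma$.*

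The proof is in Appendix E. For a cyclic allocation, the same formula holds without the term $\ln(1/\sigma)$. Spreading the sub-tasks thus gives a large saving near the threshold when the noise is small.

## V. General Noise Channels

Now let $\mathcal X$ be a fixed finite set. Honest responses to $T_i$ are independent with a known density $q_{x_i}$ on an arbitrary output space, and different results give different laws. The malicious workers are still chosen before the noise is drawn, and local computations remain exact. Define

$$\Lambda=\min_{a\ne b}\ \inf\{v: q_b\le vq_a\text{ a.e.}\}\in(1,\infty],\qquad F(v)=\min_{a\ne b}\int\max\{vq_a,q_b\}.$$

Thus $\ln\Lambda$ is the smallest Rényi divergence of order infinity between two response laws. We call $(a,b)$ a *closest pair* if it attains the minimum in $F(v)$ for every $v\ge1$.

Two sequences take the place of $S_k$. The first is

$$G_0=1,\qquad G_k=F(G_{k-1}).$$

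The function $F$ is continuous and non-decreasing, and its least fixed point in $[1,\infty]$ is $\Lambda$. Hence $G_k\to\Lambda$.

For the second, write $Q_{x'}=q_{x'_1}\otimes\dots\otimes q_{x'_k}$ for $x'\in\mathcal X^k$. The *star* of $(a,b)$ consists of $(a,\dots,a)$ and the $k$ vectors obtained by changing one entry to $b$. Put $H_0=1$ and

$$H_k=\min_{a\ne b}\int\max_{x'\in\operatorname{star}(a,b)}Q_{x'} .$$

The integral is a Shtarkov sum [13], and its logarithm is a maximal leakage [14]. Moving the integration over all but one coordinate inside the maximum gives $H_k\ge F(H_{k-1})$. Hence $H_k\ge G_k$.

An allocation is *resolvable* if the workers split into $\rho$ classes, each holding every sub-task exactly once. Fractional repetition is resolvable, as is a cyclic allocation with $\rho\mid n$.

**Theorem 4.** *Suppose $1/\alpha$ differs from $\Lambda$ and from every $G_k$ and $H_k$.*

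*(a) If $\alpha\Lambda<1$, every reliable protocol on any allocation has $c\ge(1-o(1))p$.*

*(b) If $\alpha\Lambda>1$, every allocation has a reliable sequential protocol with*
$$K_G=\max\{k:\alpha G_k<1\}$$
*local computations. On a clustered allocation, no reliable sequential protocol uses fewer.*

*(c) If $\alpha\Lambda>1$, every clustered allocation has*
$$c^*\ge K_H=\max\{k:\alpha H_k<1\}.$$
*Equality holds if the allocation is also resolvable and the channel has a closest pair.*

The proof is in Appendix F. Without the last two conditions, we obtain only $K_H\le c^*\le K_G$ for clustered allocations.

**Remark 2.** Suppose a closest pair has $q_b$ absolutely continuous with respect to $q_a$. Let $\ell_1,\ell_2,\dots$ be independent copies of $q_b/q_a$ under $q_a$. Then

$$G_k=\mathbb E\max\{G_{k-1},\ell_k\},\qquad H_k=\mathbb E\max\{1,\ell_1,\dots,\ell_k\}.$$

These are the values of the gambler and the prophet in optimal stopping [15]. The comparison between them measures exactly the benefit of seeing all responses before deciding. For the binary symmetric channel, both equal $S_k$.

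**Remark 3.** Let $\mathcal X\subset\mathbb R$ have minimum spacing $\nu$, and let the responses carry standard Gaussian noise. The two nearest points form a closest pair, by data processing. Here $\Lambda=\infty$, so every $\beta<1$ admits a bounded budget. Strict convexity of $F$ gives $H_2>G_2$, so sequential protocols can be strictly worse.

If $M_k$ is the maximum of $k$ independent standard normals, then $H_k=\mathbb E\max\{1,e^{\nu M_k-\nu^2/2}\}$. Jensen's inequality and Gaussian concentration [18] give $\ln H_k=\nu\,\mathbb EM_k+O_\nu(1)\sim\nu\sqrt{2\ln k}$. For clustered resolvable allocations, it follows that

$$\ln c^*\sim\frac{\ln^2(1/\alpha)}{2\nu^2}\qquad\text{as }\alpha\to0 .$$

## Appendix

### A. Proof of Proposition 1

We use results in $\{0,1\}$ and let every fault flip the bit. Let $e_j$ be the $j$th unit vector. For a given worker, write $Q_0$ and $Q_j$ for its honest response laws under $0$ and $e_j$. They coincide if the worker does not hold $T_j$. Otherwise $Q_0\ge\gamma Q_j$ and $Q_j\ge\gamma Q_0$.

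*(a)* Take $P_w=Q_0$ for every worker. Under $e_j$, Lemma 1 applies with $h_w=\gamma$ on $\mathcal N_j$ and $h_w=1$ elsewhere, because $\sum_w(1-h_w)=\tau\rho$.

Let $\epsilon$ be the error probability. Under $0$ with no malicious workers, some $T_j$ is computed with probability at most $c/p$. So, with probability at least $1-\epsilon-c/p$, the protocol outputs $0$ without computing $T_j$. Under $e_j$ this event has the same probability up to $o(1)$, and it is an error. Hence $c/p\ge1-2\epsilon-o(1)$.

*(b)* Decrease $\beta$ slightly while preserving the hypotheses. It then suffices to obtain $\sum_w(1-h_w)\le\beta\rho$ in Lemma 1. Relabel so that $T_1,\dots,T_k$ have a set $C$ of at least $m_k\rho$ common workers.

On these $k$ sub-tasks, we claim that

$$\sum_{y\in\{0,1\}^k}\max_{1\le j\le k}Q_j(y)=\sum_{j=1}^k\theta^j+\eta\theta^{k-1}=S_{k-1}.$$

Indeed, if the first one in $y$ is at position $j$, then $Q_j$ attains the maximum, and such strings have total $Q_j$-probability $\theta^j$. The string $y=0$ contributes $\eta\theta^{k-1}$.

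Thus $P^\star=\max_{1\le j\le k}Q_j/S_{k-1}$ is a probability law. Put $\xi=m_k\rho/|C|$. Workers in $C$ are given the law $(1-\xi)Q_0+\xi P^\star$ on these sub-tasks. All other responses independently follow their law under $0$.

Under $e_j$, take $h_w=(1-\xi)\gamma+\xi/S_{k-1}$ on $C$, $h_w=\gamma$ on $\mathcal N_j\setminus C$, and $h_w=1$ elsewhere. By (2) and (3),

$$\frac1\rho\sum_w(1-h_w)=\tau-m_k\left(\frac1{S_{k-1}}-\gamma\right)=\beta .$$

Under $0$, take $h_w=1-\xi+\xi\gamma/S_{k-1}$ on $C$ and $h_w=1$ elsewhere. From (2) we have $S_{k-1}-\gamma=\tau S_k/\theta-\tau\theta^{k-1}$. Therefore

$$\frac1\rho\sum_w(1-h_w)=(\tau-\beta)\left(\frac{S_k}{\theta^k}-1\right)=\tau m_{k+1}-(\tau-\beta)\le\beta,$$

where $m_{k+1}<1$ by (4).

So $0,e_1,\dots,e_k$ can all produce the same table law, up to $o(1)$. Fix a table and the protocol's randomness. With $c<k$, the run under $0$ leaves some $T_j$ with $j\le k$ uncomputed, and the run under $e_j$ is identical. The protocol thus fails on at least one of the $k+1$ vectors. Averaging proves the claim. ∎

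### B. Proof of Lemma 2

Fix $J$ with $|J|\le r$, a non-empty type $t\subseteq J$, and a fault pattern on $t$. The number of honest workers with this type and pattern is binomial with at most $\rho$ trials. By Hoeffding's inequality, it is within $\epsilon\rho$ of its mean except with probability $2e^{-2\epsilon^2\rho}$. There are $O(p^r)$ choices and $\log p=o(\rho)$. Hence all these estimates hold together with probability $1-o(1)$.

A test function is non-decreasing with mean one, so it is bounded by $\theta^{-r}$. An honest worker's score is at least the score it would get if all its faulty responses were wrong. The honest workers therefore contribute at least $-3^r\theta^{-r}\epsilon\rho$ to $\sum_w(\phi_w-1)$. The malicious workers contribute at least $-s$. Since the protocol's $\beta$ exceeds $\lim s/\rho$, a small enough $\epsilon$ gives $V(\phi)\ge\alpha$. ∎

### C. Proof of Lemma 3

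We construct a test on $J=\{1,\dots,k\}$ for each $x^j$, and denote its scores by $\phi^j$. Workers of empty type have all scores equal to one.

Consider a worker of type $t$, with $r=|t|\ge1$. For $j\in t$, let $(a_l)_{l\in t}$ be its agreement indicators with $x^j$, and put

$$\psi_j=\frac{a_j}{1+|\{l\in t\setminus\{j\}:a_l=0\}|}.$$

This function is non-decreasing, and its mean is

$$\lambda=\theta\int_0^1(\theta+\eta v)^{r-1}\,dv=\frac{\theta+\dots+\theta^r}{r}\ \ge\ \theta^r .$$

Let $Y\subseteq t$ be the set on which the worker's responses differ from $z$. Then $\psi_j=0$ for $j\notin Y$, and $\psi_j\le1/|Y|$ for $j\in Y$. Hence

$$\sum_{j\in t}\psi_j+\mathbb 1\{Y=\emptyset\}\le1.$$

*Case $t\ne J$.* Fix $j_0\in J\setminus t$, depending only on $t$. Set

$$\phi^j_w=\psi_j/\lambda\quad(j\in t),\qquad \phi_w^{j_0}=1+\frac{\mathbb 1\{Y=\emptyset\}-\theta^r}{\lambda},$$

and set the other scores to one. The second function is valid because $x^{j_0}$ equals $z$ on $t$ and $\lambda\ge\theta^r$. Since $1-\theta^r=\gamma r\lambda$,

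$$\sum_j\phi_w^j\le k-r+\frac{1-\theta^r}{\lambda}=k-\tau r .$$

*Case $t=J$.* Add $1/k$ to $\psi_j$ when $a_j=0$ and all the other $a_l$ equal one. The new function $\tilde\psi_j$ is still non-decreasing, and its mean is $\lambda+\eta\theta^{k-1}/k=S_{k-1}/k$. The added term can occur only if $Y\subseteq\{j\}$. Checking the cases $|Y|=0$, $|Y|=1$ and $|Y|\ge2$ gives $\sum_j\tilde\psi_j\le1$. With $\phi_w^j=k\tilde\psi_j/S_{k-1}$, identity (2) yields

$$\sum_j\phi^j_w\le\frac k{S_{k-1}}=k-\tau k+\frac{k\tau\theta^{k-1}}{S_{k-1}} .$$

The sizes of all workers' types add up to $k\rho$, and every $x^j$ passes its test. Summing over workers therefore gives

$$k\alpha\le\sum_jV(\phi^j)\le k-\tau k+\frac{|C|}{\rho}\cdot\frac{k\tau\theta^{k-1}}{S_{k-1}} .$$

By (3), this says $|C|\ge m_k\rho$. ∎

### D. Proof of Lemma 4

Starting from unit weights, apply the update in (5) with the values $x^0_1,\dots,x^0_k$. Let $\omega^j$ be the weights after $j$ updates, and put $V_j=V(\omega^j)$. Then $V_k\ge\alpha$, and

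$$V_1=\frac1\rho\sum_{w\in\mathcal N_1}\omega_w^1\le\frac1{2\theta}.$$

For $j\ge2$, let $\phi^j$ be the vector $\phi^{j,b}$ of (5), formed from $\omega^{j-1}$ with $b=x^j_j$. It is the score vector of $x^j$ in a test, so $V(\phi^j)\ge\alpha$. Iterating (7) gives

$$V_1\ge\sum_{j=2}^k\theta^{j-1}V(\phi^j)+\theta^{k-1}V_k\ge\alpha S_{k-1}.\tag{8}$$

Put $\zeta=\tau\theta^{k-1}$. By (4), $\alpha S_{k-1}=1-\zeta+\zeta m_k>1-\zeta$. Since $1/(2\theta)=1-\tau/2$, (8) implies $\zeta>\tau/2$. That is, $\theta^{k-1}>1/2$.

To bound $|C|$, we strengthen the tests. The sets

$$Z_j=(\mathcal N_1\cap\dots\cap\mathcal N_{j-1})\setminus\mathcal N_j\qquad(2\le j\le k)$$

partition $\mathcal N_1\setminus C$. For $w\in Z_j$, replace $\phi^j_w$ by

$$\gamma\omega_w^{j-1}+\tau\theta^{k-j}\omega_w^1+\tau(1-\theta^{k-j}).$$

This is a convex combination of valid scores for $x^j$, and membership in $Z_j$ depends only on the type. So $x^j$ also passes the modified test, which means that

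$$V(\phi^j)\ge\alpha+\frac{\tau\theta^{k-j}}\rho\sum_{w\in Z_j}(1-\omega_w^1).$$

Substituting into the first inequality of (8), we obtain

$$V_1\ge\alpha S_{k-1}+\frac\zeta\rho\sum_{w\in\mathcal N_1\setminus C}(1-\omega_w^1)\ge1-\zeta+\zeta m_k+\zeta\left(1-\frac{|C|}\rho-V_1\right).$$

Hence $\zeta(|C|/\rho-m_k)\ge1-(1+\zeta)V_1$. The right side is non-negative, because $1+\zeta\le1+\tau\theta=2\theta$. ∎

### E. Proof of Theorem 3

We use the counting argument of [16]. By convexity, the average number of workers common to $k$ distinct sub-tasks is

$$\sum_w\frac{\binom{|\mathcal D_w|}{k}}{\binom pk}\ \ge\ \sum_w\left(\frac{(|\mathcal D_w|-k)_+}{p}\right)^k\ \ge\ (\sigma^k-o(1))n .$$

Thus $\mu_k\ge\sigma^{k-1}$ for every allocation, and Proposition 1 gives the lower bound.

For the construction, draw $p/n$ independent subsets of $\mathbb Z_n$, including each element independently with probability $\rho/n$. Use all $n$ cyclic shifts of each subset as the sets $\mathcal N_i$.

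Any $k$ distinct sub-tasks have expected intersection $n(\rho/n)^k$. The intersection size depends on at most $kn$ independent bits, each of which changes it by at most $k$. By the bounded differences inequality [18], it deviates from its mean by more than $\epsilon n$ with probability at most $2e^{-2\epsilon^2n/k^3}$. A union bound shows that, for some outcome, all intersections with $k\le k_\sigma+1$ have size $(\sigma^k+o(1))n$.

Change $o(n)$ elements of each initial subset to make its size exactly $\rho$. The shifts now form a balanced allocation with $k^*=k_\sigma$, and Theorem 2 applies.

Finally, the condition $\sigma^{k-1}>m_k$ reads $(\sigma\theta)^{k-1}>(\tau-\beta)S_{k-1}/\tau$. For $\eta>0$ we have $1\le S_{k-1}\le1/\gamma$, so

$$k_\sigma=\frac{\ln(1/(\tau-\beta))}{\ln(1/(\sigma\theta))}+O_\eta(1).$$

Since $k_\sigma\le K+1$, both bounds on $c^*$ are within $O_\eta(1)$ of $k_\sigma$. ∎

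### F. Proof of Theorem 4

**Part (a).** Choose $a\ne b$ with $q_a\ge q_b/\Lambda$. Repeat the proof of Proposition 1(a), with $a,b,1/\Lambda$ in place of $0,1,\gamma$. The attack needs $(1-1/\Lambda)\rho$ malicious workers in expectation, and $1-1/\Lambda<\beta$.

**Part (b), achievability.** Decrease $\alpha$ slightly while preserving $\alpha\Lambda>1$ and $\alpha G_{K_G+1}>1$. Start with unit weights. When $j$ local computations remain, put $v=G_j$, so that $1\le v<\Lambda$. For $a\ne b$, define

$$E=\{q_b>vq_a\},\qquad A=\int_{E^c}q_a,\qquad B=\int_Eq_b .$$

Then $B>0$ and $1-A<B/v\le B$. In particular $A>0$. Moreover,

$$Av+B=\int\max\{vq_a,q_b\}\ge G_{j+1}.$$

At sub-task $T_i$, form the scores

$$\begin{aligned}
&\omega^{ab}_w=\omega_w\frac{\mathbb 1\{y_{iw}\notin E\}}A, &&\phi^{ab}_w=\omega_w\frac{\mathbb 1\{y_{iw}\in E\}}B &&(w\in\mathcal N_i),\\
&\omega^{ab}_w=\omega_w, &&\phi^{ab}_w=1+\frac{1-A}B(\omega_w-1) &&(w\notin\mathcal N_i).
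\end{aligned}$$

They are non-negative. Summing over workers as in (7) gives

$$A\,V(\omega^{ab})+B\,V(\phi^{ab})=V(\omega).\tag{9}$$

Call $a$ credible if $V(\omega^{ab})\ge\alpha$ and $V(\phi^{ba})\ge\alpha$ for every $b\ne a$. If exactly one value is credible, announce it. Otherwise compute the true value $a$, choose a credible $b\ne a$, and replace $\omega$ by $\omega^{ab}$. If there is no such $b$, stop with an error.

Each score vector used to check a true value is determined by a sequence of at most $K_G+1$ sub-tasks and pairs, so there are $O(p^{K_G+1})$ possible vectors. For a fixed one, the honest scores are independent, have mean one and are bounded by a constant. At most $(K_G+1)\rho$ of them are non-constant. By Hoeffding's inequality and a union bound, the true value is always credible with probability $1-o(1)$.

On this event, we maintain the invariant $V(\omega)<\alpha G_{j+1}$, which holds initially. If the true value $a$ and another value $b$ are both credible, then (9) gives

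$$A\,V(\omega^{ab})<\alpha(Av+B)-\alpha B .$$

Thus $\alpha\le V(\omega^{ab})<\alpha G_j$. This forces $j\ge1$, so a local computation is available. It also restores the invariant with $j-1$ in place of $j$.

**Part (b), converse.** Let $k=K_G\ge1$. Choose sub-tasks $i_1<\dots<i_k$ with a set $C$ of $\rho-o(\rho)$ common workers. The $o(\rho)$ other workers holding any of them are always corrupted and send fixed responses.

For $1\le j\le k$, let $(a_j,b_j)$ attain $F(G_{k-j})$, and define the density

$$P_j=\frac{\max\{G_{k-j}\,q_{a_j},\ q_{b_j}\}}{G_{k-j+1}} .$$

Let $x^0$ have the values $a_j$ at the positions $i_j$. Obtain $x^j$ from $x^0$ by changing $a_j$ to $b_j$. Telescoping gives

$$P_1\otimes\dots\otimes P_k\ge\frac{q_{a_1}\otimes\dots\otimes q_{a_k}}{G_k},\qquad
P_1\otimes\dots\otimes P_j\ge\frac{q_{a_1}\otimes\dots\otimes q_{a_{j-1}}\otimes q_{b_j}}{G_k}.$$

Since $1-1/G_k<\beta$, Lemma 1 applies with $h_w=1/G_k$ on $C$. There are thus attacks under $x^0$ and under each $x^j$ whose responses, up to and including $T_{i_j}$, have the same law up to $o(1)$.

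Suppose that $c<k$ and the error probability is $\epsilon$. Under $x^0$, there is some $j$ for which the protocol announces $a_j$ without having computed $T_{i_j}$ with probability at least $(1-\epsilon)/k$. Under $x^j$ this event is an error. Hence $\epsilon\ge1/(k+1)-o(1)$.

**Part (c), converse.** Let $k=K_H$, and choose $k$ sub-tasks and $C$ as above. Give the workers in $C$ the law $\max_{x'}Q_{x'}/H_k$, where $x'$ ranges over a star attaining $H_k$. Lemma 1 applies with $h_w=1/H_k$ on $C$ under each of the $k+1$ vectors of the star. The last paragraph of Appendix A then shows that $c<k$ is impossible.

**Part (c), achievability.** Call $x^0,\dots,x^k\in\mathcal X^k$ a *chain* if each $x^j$ with $j\ge1$ first differs from $x^0$ at position $j$. We claim that, if $(a,b)$ is a closest pair, every chain satisfies

$$\int\max_{0\le j\le k}Q_{x^j}\ \ge\ H_k.\tag{10}$$

The proof uses a weighted form of shifting [17]. For $i=k,k-1,\dots,1$, replace the $i$th entry of $x^i$ by $b$, and the $i$th entry of every other vector by $a$. The final collection is the star of $(a,b)$. It suffices to show that no step increases the integral.

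Just before step $i$, the vectors $x^0$ and $x^i$ differ only at position $i$. Fix all output coordinates other than the $i$th, and let $L_j$ be their likelihood under $x^j$. Then $L_0=L_i$, so $L^*=\max_jL_j$ is attained by an index other than $i$. Let $d$ be the $i$th entry of a maximizing vector. One of $x^0_i,x^i_i$ is a value $d'\ne d$. Before the step, the integral over the $i$th coordinate is therefore at least

$$\int\max\{L^*q_d,\ L_0q_{d'}\}\ \ge\ \int\max\{L^*q_a,\ L_0q_b\}.$$

The inequality holds because $L^*\ge L_0$ and $(a,b)$ is a closest pair. The right side is the integral after the step. This proves (10).

Now treat each class of the resolvable allocation as a single worker holding all sub-tasks. At least $\rho-s$ of these $\rho$ workers are honest. Put $k=K_H+1$, and choose $\epsilon>0$ with $\alpha H_k-(k+1)\epsilon>1$. For each of the finitely many chains, fix a partition of the $k$-fold output space into maximum-likelihood regions $R_0,\dots,R_k$.

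Keep a candidate if the following holds for every sequence of $k$ distinct sub-tasks and every one of these regions $R$. The fraction of workers whose responses lie in $R$ must be at least $\alpha Q(R)-\epsilon$, where $Q$ is the honest response law under the candidate. By Hoeffding's inequality and a union bound, the true vector is kept with probability $1-o(1)$.

Repeatedly compute a sub-task on which two remaining candidates differ, and discard the candidates that contradict the result. Suppose this took $k$ steps. Then the true vector, together with one candidate discarded at each step, would form a chain on these sub-tasks. Summing the inequalities for $x^j$ and $R_j$ and using (10) would give

$$1\ \ge\ \alpha\sum_{j=0}^kQ_{x^j}(R_j)-(k+1)\epsilon\ \ge\ \alpha H_k-(k+1)\epsilon\ >\ 1 .$$

This is impossible, so $K_H$ local computations suffice. ∎
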